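# Optimal Universal Approximation of Gaussian Whittle–Matérn Fields over Graded Triangulations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Discretizing the equations $(\kappa^2+\Delta)^{\alpha/2}u=\mathcal W$ over a well-centered triangulation gives a two-parameter family of covariance matrices. Nambirajan proposed compressing this family with a single orthogonal projection when the cell volumes are nearly equal. We remove the restriction on volumes and determine the worst-case cost of using a single projection. On every well-centered mesh, one projection comes within a factor $1+\eta$ of the best rank-$r$ error of every matrix in the family, down to a prescribed relative tolerance. This holds for all real $\alpha\ge1/2$ and all $\kappa>0$, although the matrices need not commute. On a polynomially graded mesh with $n$ cells the rank is $O_\eta(r\log^2n)$, even for the tolerance $e^{-n}$. An example shows that this order is necessary, even if the error may exceed the optimum by a small power of $n$.

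## 1 Introduction

Let $\Delta$ be the positive semidefinite Laplacian of a closed Riemannian manifold of dimension $m$, and let $\mathcal W$ be white noise. For $\alpha>m/2$, the solutions of
$$(\kappa^2+\Delta)^{\alpha/2}u=\mathcal W \tag{1.1}$$
are the Whittle–Matérn fields. Lindgren, Rue and Lindström [2] turned (1.1) into a Gauss–Markov random field by finite elements, and the mass lumping in their method is analyzed in [3]. Nambirajan [1] used Discrete Exterior Calculus (DEC) to model nodal values and simplicial means. Gillan [4] extended the DEC model to cochains of every degree.

The main theorem of [1] concerns the resulting covariance matrices $C^{\alpha,\kappa}$. Suppose the normalized cell volumes have standard deviation at most $s<1/2$. The theorem asserts that one orthogonal projection $\Pi$ of rank $O(s/\epsilon)$ satisfies, in the spectral norm,
$$\|(I-\Pi)C^{\alpha,\kappa}\|\le\epsilon\|C^{\alpha,\kappa}\|\qquad\text{for all }\alpha\in\mathbb N\text{ and all }\kappa. \tag{1.2}$$
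Such a projection would let one compress measurements before the parameters are known.

### 1.1 On Approximating Every Range

Statement (1.2) needs a correction. As $\kappa\to\infty$ on a uniform mesh, $C^{\alpha,\kappa}/\|C^{\alpha,\kappa}\|$ tends to the identity. So (1.2) with $\epsilon<1$ forces $\Pi=I$.

We therefore compare the error with $\sigma_{r+1}(C^{\alpha,\kappa})$, the least error of a rank-$r$ approximation chosen with knowledge of $(\alpha,\kappa)$. We require
$$\|(I-\Pi)C^{\alpha,\kappa}\|\le\max\big\{(1+\eta)\,\sigma_{r+1}(C^{\alpha,\kappa}),\ \epsilon\|C^{\alpha,\kappa}\|\big\}\qquad\text{for all }\alpha\ge\tfrac12,\ \kappa>0. \tag{1.3}$$
This gives the inequality in (1.2), up to the factor $1+\eta$, at every parameter value where any rank-$r$ projection can give it.

### 1.2 One Subspace over Many

Laplacian eigenvectors form a familiar parameter-independent basis [5]. They are optimal when all covariances are decreasing functions of one symmetric Laplacian. Transfer of near-optimality between functions of one matrix is studied in [6]. On a graded mesh, however, the covariance matrices of the measurements need not commute, and their leading eigenspaces move with the parameters.

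For such families, common bases have been built from eigenvector snapshots [7] and from tensor decompositions [8]. Other methods fix a set of pivots [9] or a random sketch [10], and let the approximating subspace depend on the parameter. To our knowledge, none of these works determines how large one fixed subspace must be to satisfy (1.3).

### 1.3 Contribution

Let $\rho$ be the condition number of the Hodge star, which for scalar fields is the ratio of the largest to the smallest cell volume. Let $\chi$ be the spectral ratio of the Laplacian defined in §2.

1. We obtain (1.3) on every well-centered mesh, in every dimension and form degree. The leading term of the rank is $r\log\rho\,\log\chi$, and $\epsilon$ enters only through $\log\log(1/\epsilon)$. We assume no volume concentration, shape regularity, eigenvector incoherence or gap between consecutive eigenvalues.
2. When $\rho$ is bounded, rank $O_\eta(r)$ suffices with $\epsilon=0$, independently of the mesh size.
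3. We also treat arbitrary point values and averages of the interpolated scalar field.
4. We prove a matching lower bound of order $r\log^2\rho$. It holds on meshes with arbitrarily small $s$, so $s$ does not govern the rank.

We give an algorithm that attains the rank bound with a constant-factor loss in the error. We do not recover the operation count stated in [1].

### 1.4 Organization of Content

In §2 we reduce the problem to an abstract one and state the main results. Tools are collected in §3. The upper bounds and the algorithm are in §4, and the lower bound is in §5.

## 2 An Abstract Spectral Argument

All projections are orthogonal, and $\Pi^\perp=I-\Pi$. Singular values $\sigma_j$ are in decreasing order. Constants in $O(\cdot)$ are absolute unless a subscript says otherwise.

**Notation 1.** Fix a well-centered triangulation or its circumcentric dual, and a form degree $q$. Let $\star$ and $\Delta$ now denote the $n\times n$ DEC Hodge star and Hodge Laplacian on $q$-cochains. We use only that $\star$ is positive definite and that $S=\star^{1/2}\Delta\star^{-1/2}$ is symmetric positive semidefinite. The covariance of the discrete field is
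$$C^{\alpha,\kappa}=\star^{-1/2}(\kappa^2+S)^{-\alpha}\star^{-1/2}. \tag{2.1}$$
This is the normalization of [2, 4]. In [1] the discrete noise is given identity covariance, which agrees with (2.1) up to a scalar when $\star$ is a multiple of $I$. The simplicial-mean model of [1] is the case $q=0$ on the dual mesh.

Let $\mu_1\le\dots\le\mu_n$ be the eigenvalues of $S$. Fix $1\le r<n$ with $\mu_{r+1}>\mu_1$, which is automatic for $q=0$ on a connected mesh. Put
$$\rho=\|\star\|\,\|\star^{-1}\|,\qquad \chi=\frac{\mu_n-\mu_1}{\mu_{r+1}-\mu_1}.$$
Scaling $\star$ with $S$ fixed only scales (2.1), so we assume $I\preceq\star\preceq\rho I$.

**Notation 2.** Let $A$ be symmetric with $0\preceq A\preceq I$, and let $R$ be a matrix with $\|R\|\le1$. For a real function $f$ on $[0,1]$ and $\theta=(\alpha,t)\in(0,\infty)\times[0,\infty)$, put
$$C[f]=Rf(A)R^\top,\qquad \phi_\theta(\lambda)=(1+t\lambda/\alpha)^{-\alpha},\qquad C_\theta=C[\phi_\theta].$$
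The map $f\mapsto C[f]$ is linear and order-preserving, and $\|C[f]\|\le\sup|f|$. We assume that $R$ has more than $r$ rows, since otherwise $\Pi=I$ satisfies every claim below.

To put (2.1) in this form, let $E$ project onto the eigenvectors of $S$ with indices greater than $r$. Then $\mathcal S_0=\star^{-1/2}\ker E$ is spanned by the lowest $r$ eigenvectors of $\Delta$. Set
$$R=\star^{-1/2}E,\qquad A=\frac{(S-\mu_{r+1})E}{\mu_n-\mu_1},\qquad t=\frac{\alpha(\mu_n-\mu_1)}{\kappa^2+\mu_{r+1}},\qquad \hat C=(\kappa^2+\mu_{r+1})^\alpha C^{\alpha,\kappa}.$$
The difference $\hat C-C_\theta$ is positive semidefinite, with range in $\mathcal S_0$. The min–max principle gives
$$\sigma_j(\hat C)\ge\rho^{-1}\Big(\frac{\kappa^2+\mu_{r+1}}{\kappa^2+\mu_j}\Big)^\alpha.$$
Take $j=r+1$ and $j=1$, and use $(1-x)^{-\alpha}\ge e^{\alpha x}$. Whenever the range of $\Pi$ contains $\mathcal S_0$, we obtain
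$$\|\Pi^\perp\hat C\|=\|\Pi^\perp C_\theta\|\le1,\qquad \sigma_{r+1}(\hat C)\ge\max\{\sigma_{r+1}(C_\theta),\rho^{-1}\},\qquad \|\hat C\|\ge\rho^{-1}e^{t/\chi}. \tag{2.2}$$

Our rank bounds are expressed through
$$K(a,b,\eta)=ab+\frac{(a+b)^{3/2}}{\eta}\log^6\frac{a+b}{\eta}.$$

**Theorem 1 (Universal Approximation).** *Let $\eta,\epsilon\in(0,1]$.*

*(i) A projection of rank $O(rK(a,b,\eta))$ satisfies (1.3), where*
$$a=\log(8\rho/\eta),\qquad b=2+\log\chi+\log\log(3\rho/\epsilon).$$

*(ii) A projection of rank $O(r(\rho/\eta)^4)$ satisfies (1.3) with $\epsilon=0$. The rank-$r$ projection onto $\mathcal S_0$ does so with $\rho$ in place of $1+\eta$.*

*(iii) Let $q=0$, let the mesh be connected, and let $W$ be any nonnegative matrix with $n$ columns and unit row sums. Then (i) holds for the family $WC^{\alpha,\kappa}W^\top$, with*
$$a=\log\frac{16n\rho}{\eta\epsilon},\qquad b=2a+\log\frac{\mu_n}{\mu_2}.$$

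Part (iii) covers values of the piecewise linear field at arbitrary points, and its means over simplices or other regions.

**Theorem 2 (Optimality).** *There is a constant $c>0$ with the following property. For every sufficiently large integer $N$ and every $r\ge1$, the circle has a triangulation with*
$$n=r(N^2+N),\qquad \rho=N^2,\qquad \chi\le16\rho^4,\qquad s\le N^{-1/2}\qquad(q=0)$$
*on which every projection satisfying*
$$\|\Pi^\perp C^{1,\kappa}\|\le\max\{\rho^{1/8}\sigma_{r+1}(C^{1,\kappa}),\ \rho^{-1}\|C^{1,\kappa}\|\}\qquad\text{for all }\kappa>0$$
*has rank at least $c\,r\log^2\rho$.*

**Remark 1.** On these meshes, Theorem 1(i) with $\epsilon=1/\rho$ gives rank $O_\eta(r\log^2\rho)$, so the two bounds match. Call a family of meshes *polynomially graded* if $\rho,\chi\le n^{O(1)}$. For such a family and fixed $\eta$, the rank is of order at most $r\log^2n$, even for $\epsilon=e^{-n}$. Theorem 2 with $r\le N$ shows that this order is attained. The volume bounds assumed in [1, Theorem 3] give $\rho<9/4$, where part (ii) applies with a rank independent of the mesh size.

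## 3 Tools from Approximation Theory

### 3.1 The Matérn Symbol

Write $\beta=1/\alpha$ and $\phi_\theta(\lambda)=e^{-u}$, where
$$u=u_\lambda(\theta)=\alpha\log(1+t\lambda/\alpha)=\int_0^{t\lambda}\frac{dy}{1+\beta y}. \tag{3.1}$$

**Lemma 3.1.**

*(i) For $\lambda\in[0,1]$, the function $u_\lambda$ is jointly concave in $(\alpha,t)$ and nondecreasing in each variable.*

*(ii) For $\lambda\in[0,1]$ we have $|\partial_t\phi|\le1$. For every $a\ge2$, both $|\partial_\beta\phi|$ and $|t\partial_t\phi|$ are at most $\min\{1,a^2(\phi+e^{-a})\}$.*

*(iii) Let $T\ge2$ and $0<\xi<1/2$. There is a space of functions of dimension $O(\log T\log(1/\xi))$ that approximates every $\phi_\theta$ with $\alpha\ge1/2$ and $t\le T$ to within $\xi$ on $[0,1]$.*

*Proof.* (i) The function $u_\lambda$ is the perspective of the concave function $t\mapsto\log(1+t\lambda)$. Monotonicity follows from (3.1).

(ii) The first bound is immediate. Put $U(x)=\int_0^x(1+\beta y)^{-1}dy$, so that $x/(1+\beta x)\le U(x)$. Then $t\partial_tu\le u$, and
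$$|\partial_\beta u|=\int_0^{t\lambda}\frac{y\,dy}{(1+\beta y)^2}\le\int_0^{t\lambda}UU'=\frac{u^2}2.$$
For $j=1,2$ we have $u^je^{-u}\le1$. This quantity is also at most $a^2e^{-u}$ when $u\le a$, and at most $a^2e^{-a}$ when $u\ge a$.

(iii) As a function of complex $\lambda$, $\phi_\theta$ is holomorphic and bounded by $1$ on $\operatorname{Re}\lambda>0$. By (3.1) it is holomorphic and bounded by $2$ on $|\lambda|\le1/(4T)$. Cover $[0,1]$ by $[0,1/(8T)]$ and $O(\log T)$ intervals $[x,2x]$. Expand about $0$ on the first interval and about the midpoint on the others. The Taylor polynomials of degree $d$ have error $O(2^{-d})$, so piecewise polynomials of degree $O(\log(1/\xi))$ suffice. ∎

### 3.2 Linear Spaces of Matrices

**Lemma 3.2 (Auerbach).** *A compact subset $\mathcal K$ of a $p$-dimensional real vector space contains at most $p$ elements of which every member of $\mathcal K$ is a combination with coefficients in $[-1,1]$.*

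*Proof.* Choose from $\mathcal K$ a basis of its span with the largest absolute determinant, and apply Cramer's rule. ∎

**Lemma 3.3.** *Let $\mathcal L$ be a linear space of matrices of dimension at most $p$, and let $j\ge1$. There is a projection $\Pi_0$ of rank at most $pj$ with $\|\Pi_0^\perp C\|\le p\,\sigma_{j+1}(C)$ for all $C\in\mathcal L$.*

*Proof.* For $\xi>0$, apply Lemma 3.2 to the compact set $\{C\in\mathcal L:\sigma_{j+1}(C)+\xi\|C\|\le1\}$. Let $\Pi_\xi$ project onto the span of the leading $j$ left singular vectors of all the selected matrices. Each selected matrix has residual of norm at most $1$. By homogeneity,
$$\|\Pi_\xi^\perp C\|\le p\big(\sigma_{j+1}(C)+\xi\|C\|\big)\qquad\text{for all }C\in\mathcal L.$$
Projections of rank at most $pj$ form a compact set, so we may take a limit point as $\xi\to0$. ∎

## 4 Universal Approximation Scheme

We work in Notation 2. The central result is the following.

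**Theorem 3.** *Let $a,b\ge2$ and $\delta=e^{-a}\le\eta\le1$. Put $\tau(\theta)=\sigma_{r+1}(C_\theta)+\delta$. There is a projection $\Pi$ of rank $O(rK(a,b,\eta))$ such that*
$$\|\Pi^\perp C_\theta\|\le(1+\eta)\tau(\theta)\qquad\text{for all }\alpha\ge\tfrac12,\ 0\le t\le e^b.$$

The proof has two stages. The first spends about $rab$ dimensions to make every small *relative* perturbation of the symbol harmless. The second uses log-convexity to divide the parameter domain into about $(a+b)^{3/2}/\eta$ cells. Because of the first stage, low-degree interpolation suffices on each cell.

It is enough to prove the bound with $1+O(\eta)$ in place of $1+\eta$. One then replaces $\eta$ by $\eta/c$ and $a$ by $a+\log c$, for a large constant $c$. Put
$$\ell=a+b,\qquad \Lambda=\log(\ell/\eta)\le2\ell,\qquad \gamma=(\eta/\ell)^3.$$
Choose powers of two $\alpha_*\in[a^2/\gamma,2a^2/\gamma)$, $t_*\in(\delta^2/2,\delta^2]$ and $T\in[e^b,2e^b)$. Let $\Omega=[\frac12,\alpha_*]\times[t_*,T]$.

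### 4.1 A Parameter-Agnostic First Stage

**Lemma 4.1.** *There are an integer $p=O(b(a+\Lambda))=O(\ell^2)$ and a projection $\Pi_0$ of rank at most $24rp$ with the following property. Let $f=\sum_ic_i\phi_{\theta_i}$ be a finite sum with $\alpha_i\ge1/2$ and $t_i\le T$. If $|f|\le F$ on $[0,1]$ and $Q$ is a projection of rank at most $12r$, then*
$$\|\Pi_0^\perp C[f]\|\le p\,\|Q^\perp C[F]Q^\perp\|+2p\gamma\delta\sum_i|c_i|.$$

*Proof.* Let $\mathcal P$ be the space of Lemma 3.1(iii) for $\xi=\gamma\delta$, and let $p=\dim\mathcal P$. Apply Lemma 3.3 to $C[\mathcal P]$ with $j=24r$. Since $C[f]$ is within $\gamma\delta\sum|c_i|$ of $C[\mathcal P]$,
$$\|\Pi_0^\perp C[f]\|\le p\,\sigma_{24r+1}(C[f])+(p+1)\gamma\delta\sum_i|c_i|.$$
The matrix $C[f]-Q^\perp C[f]Q^\perp$ has rank at most $24r$, and $-C[F]\preceq C[f]\preceq C[F]$. Hence $\sigma_{24r+1}(C[f])\le\|Q^\perp C[F]Q^\perp\|$. ∎

### 4.2 Partition of the Parameter Domain

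Consider a rectangle $B$ with center $z$ and side lengths $s_1,s_2$. Its *diamond* is the convex hull of the four points $z\pm2s_1e_1$ and $z\pm2s_2e_2$, which we call $y_1,\dots,y_4$. For every $\theta\in B$, the diamond contains $\theta$, $2\theta-z$ and $2z-\theta$.

**Lemma 4.2.** *The domain $\Omega$ can be divided into $O(\ell^{3/2}\Lambda^2/\eta)$ rectangles, each with $s_i\le z_i/8$. For each rectangle there are an affine function $g$ and a projection $Q$ of rank at most $12r$ such that $\delta/e\le e^g\le\tau$ on its diamond and*
$$\|Q^\perp C_{y_i}Q^\perp\|\le e^{g(y_i)+\eta}\qquad(i=1,\dots,4). \tag{4.1}$$

*Proof.* **The convex envelope.** Let $h$ be the convex envelope of $\log\tau$ on $\Omega^+=[\frac14,4\alpha_*]\times[t_*/2,4T]$. By Carathéodory's theorem [11, Corollary 17.1.5] and compactness,
$$h(\theta)=\min\Big\{\sum_{i=1}^3w_i\log\tau(\theta_i):\ \theta_i\in\Omega^+,\ w_i\ge0,\ \sum w_i=1,\ \sum w_i\theta_i=\theta\Big\}.$$
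Thus $-a\le h\le\log\tau\le1$. The function $\tau$ is nonincreasing in each variable, and so is $h$. Indeed, sliding the three points to the upper edge of $\Omega^+$ in one coordinate slides their mean to that edge without increasing any $\tau(\theta_i)$.

Take a minimizing triple for $\theta$. Let $Q_\theta$ project onto the span of the leading $r$ eigenvectors of the three matrices $C_{\theta_i}$. For a unit vector $v$ orthogonal to this span, $v^\top C_\theta v$ is a nonnegative combination of values of $\phi_\theta$. Lemma 3.1(i) and Hölder's inequality give
$$v^\top C_\theta v\le\prod_i(v^\top C_{\theta_i}v)^{w_i}\le e^{h(\theta)}.$$
Therefore
$$\operatorname{rank}Q_\theta\le3r,\qquad \|Q_\theta^\perp C_\theta Q_\theta^\perp\|\le e^{h(\theta)}. \tag{4.2}$$

**Second differences.** Let $\psi$ be convex and nonincreasing on $[x/2,4x]$. Divide $[x,2x]$ into $G\ge8$ intervals of length $d=x/G$. Let $x_i=x+(i-\frac12)d$ and $D_i=\psi(x_i)-\psi(x_i-2d)\le0$. Then
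$$\sum_{i=1}^G\big[\psi(x_i+2d)+\psi(x_i-2d)-2\psi(x_i)\big]=\sum_{i=1}^G(D_{i+2}-D_i)\le-D_1-D_2\le\frac{16}G\big[\psi(x/2)-\psi(x)\big]. \tag{4.3}$$
For the last step, note that $x_1-2d\ge3x/4$. By convexity, slopes to the right of $3x/4$ have modulus at most $4[\psi(x/2)-\psi(x)]/x$. The right side of (4.3) telescopes over dyadic $x$. When $\psi$ is a coordinate restriction of $h$, the total is at most $16\ell/G$.

**Subdivision.** The $\alpha$-range of $\Omega$ consists of $J_1=O(\Lambda)$ dyadic intervals, and the $t$-range of $J_2=O(\ell)$. Let $\nu=\lceil\sqrt\ell\rceil$. For $G=8,16,32,\dots$, form a grid by cutting each dyadic $\alpha$-interval into $\nu G$ equal parts and each dyadic $t$-interval into $G$ equal parts. Define the defect of a cell by
$$\omega(B)=\sum_{i=1}^4h(y_i)-4h(z)\ge0.$$
By (4.3), each defect is at most $32\ell/G$. Summing along rows and columns, the defects of one grid total at most
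$$\nu GJ_1\cdot\frac{16\ell}G+GJ_2\cdot\frac{16\ell}{\nu G}=O(\ell^{3/2}\Lambda).$$
Start from the $O(\ell^{3/2}\Lambda)$ cells with $G=8$, and repeatedly quarter every cell whose defect exceeds $\eta$. The process ends after $O(\Lambda)$ generations. Each generation splits $O(\ell^{3/2}\Lambda/\eta)$ cells, which gives the stated count.

On a final cell, let $g$ be an affine minorant of $h$ with $g(z)=h(z)$. The four numbers $(h-g)(y_i)$ are nonnegative and sum to $\omega(B)\le\eta$. By convexity, $g\le h\le g+\eta$ on the diamond. Let $Q$ project onto the sum of the ranges of the $Q_{y_i}$. Then (4.1) follows from (4.2). ∎

### 4.3 Approximation

Fix a cell $B$ of Lemma 4.2, and put
$$\psi_\theta=e^{-g(\theta)}\phi_\theta,\qquad F=\sum_{i=1}^4\psi_{y_i}.$$
For each $\lambda$, the function $\theta\mapsto\psi_\theta(\lambda)$ is log-convex, hence convex. So (4.1) gives, throughout the diamond,
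$$\psi_\theta\le F,\qquad \|Q^\perp C[\psi_\theta]Q^\perp\|\le e^\eta,\qquad \|Q^\perp C[F]Q^\perp\|\le4e^\eta. \tag{4.4}$$

**Lemma 4.3.** *There are $p'=O(\Lambda^4)$ nodes $\theta_j\in B$ with the following property. For every $\theta\in B$ there are $c_j\in[-1,1]$ such that $f_\theta=\psi_\theta-\sum_jc_j\psi_{\theta_j}$ satisfies $|f_\theta|\le2p'\gamma F$ on $[0,1]$.*

*Proof.* Fix $\lambda$ and write $\psi_\theta(\lambda)/F(\lambda)=e^{-v(\theta)}$. We first show that $e^{-v}$ is within $\gamma$ on $B$ of a polynomial in $\theta$ of degree $O(\Lambda^2)$.

The function $v$ is $u_\lambda$ plus an affine function. It is concave, and by (4.4) it is nonnegative on the diamond. Concavity on the segments $[z,2\theta-z]$ and $[\theta,2z-\theta]$ yields
$$v(z)/2\le v(\theta)\le2v(z)\qquad(\theta\in B).$$
If $v(z)\ge2\log(1/\gamma)$, the zero polynomial works. Otherwise $0\le v\le4\log(1/\gamma)$ on $B$.

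On the complex polydisc $|\alpha-z_1|\le z_1/2$, $|t-z_2|\le z_2/2$, we have $|\arg(t/\alpha)|\le\pi/3$ and $|t/\alpha|\le6T$. So $u_\lambda$ is holomorphic there and of size $O(\alpha_*\ell)$. The cell $B$ lies in the concentric polydisc with one eighth of the radii. Taylor expansion therefore gives a polynomial $\tilde v$ of degree $O(\log(\alpha_*\ell/\gamma))=O(\Lambda)$ with $|v-\tilde v|\le\gamma/4$ on $B$. A Taylor polynomial of $e^{-x}$ of degree $O(\Lambda)$ has error at most $\gamma/2$ for $|x|\le5\log(1/\gamma)$. Composing it with $\tilde v$ proves the claim.

The polynomials of this degree in two variables form a space of dimension $O(\Lambda^4)$ that does not depend on $\lambda$. Apply Lemma 3.2 to the functionals on this space given by evaluation at points of $B$. We obtain nodes $\theta_j$ and coefficients $c_j(\theta)\in[-1,1]$ that reproduce every such polynomial. Hence $|f_\theta(\lambda)|\le(1+p')\gamma F(\lambda)$. ∎

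*Proof of Theorem 3.* Let $\Pi$ project onto the sum of the range of $\Pi_0$ and, for every cell, the ranges of $Q$ and of the matrices $C_{\theta_j}Q$. Its rank is
$$O\big(rb(a+\Lambda)+r\Lambda^4\cdot\ell^{3/2}\Lambda^2/\eta\big)=O(rK(a,b,\eta)).$$

*Parameters in $\Omega$.* Let $\theta$ lie in a cell $B$. Since $\Pi^\perp Q=0$ and $\Pi^\perp C_{\theta_j}Q=0$,
$$\Pi^\perp C[\psi_\theta]=\Pi^\perp Q^\perp C[\psi_\theta]Q^\perp+\Pi^\perp C[f_\theta]Q.$$
The first term has norm at most $e^\eta$ by (4.4). Because $e^{-g}\le e/\delta$, the function $f_\theta$ is a combination of symbols whose coefficients have absolute sum $O(p'/\delta)$. Lemmas 4.1 and 4.3, together with (4.4), bound the second term by
$$O(pp'\gamma)=O(\Lambda^4\eta^3/\ell)=O(\eta).$$
Multiplying by $e^{g(\theta)}\le\tau(\theta)$ gives $\|\Pi^\perp C_\theta\|\le(1+O(\eta))\tau(\theta)$.

*Large $\alpha$.* Let $\alpha>\alpha_*$ and $t\in[t_*,T]$, and put $\theta'=(\alpha_*,t)$. Integrating Lemma 3.1(ii) in $\beta$ gives
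$$0\le\phi_{\theta'}-\phi_\theta\le\gamma(\phi_{\theta'}+\delta).$$
In particular $\tau(\theta)\ge(1-\gamma)\tau(\theta')$. Apply Lemma 4.1 to this difference, with $Q$ the projection onto the leading $r$ eigenvectors of $C_{\theta'}$. It gives
$$\|\Pi^\perp(C_{\theta'}-C_\theta)\|\le5p\gamma\,\tau(\theta')=O(\eta)\tau(\theta').$$
So the bound at $\theta'$ passes to $\theta$.

*Small $t$.* If $t<t_*$, then $\|C_{(\alpha,t)}-C_{(\alpha,t_*)}\|\le t_*\le\eta\delta$ and $\tau(\alpha,t)\ge\tau(\alpha,t_*)$. So the bound at $(\alpha,t_*)$ passes to $(\alpha,t)$. ∎

The next bound does not depend on the range of $t$.

**Proposition 1.** *For $0<\delta<1$ there is a projection of rank $O(r\delta^{-4})$ with $\|\Pi^\perp C_\theta\|\le\sigma_{r+1}(C_\theta)+4\delta$ for all $\alpha\ge1/2$ and $t\ge0$.*

*Proof.* For each $\beta\in\{\delta,2\delta,\dots,\lceil2/\delta\rceil\delta\}$ and each $1\le i\le\lceil1/\delta\rceil$, take the least $t$, if there is one, with $\sigma_{r+1}(C_{(1/\beta,t)})\le i\delta$. Let $Q$ project onto the span of the leading $r$ eigenvectors of all these matrices. Its rank is $O(r\delta^{-2})$. Monotonicity in $t$ gives $\|Q^\perp C_\theta Q^\perp\|\le\sigma_{r+1}(C_\theta)+\delta$ for the listed values of $\beta$. Since $|\partial_\beta\phi|\le1$, the same bound holds for all $\beta\le2$ with $3\delta$ in place of $\delta$.

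Put $Z=R^\top Q$. Let $E_1\preceq E_2\preceq\cdots$ be the spectral projections of $A$ for the intervals $[0,\lambda]$. Start with the projection $P=0$ and treat the $E_i$ in order. While $\|P^\perp E_iZ\|>\delta$, add a leading left singular vector $w$ of $P^\perp E_iZ$ to the range of $P$.

Each such $w$ is orthogonal to its predecessors and lies in the range of $E_i$, so $\|Z^\top w\|>\delta$. Hence $\operatorname{rank}P\le\|Z\|_F^2/\delta^2=O(r\delta^{-4})$. The matrix $\phi_\theta(A)$ is a nonnegative combination of the $E_i$ with total weight at most $1$. Therefore $\|P^\perp\phi_\theta(A)Z\|\le\delta$.

Let $\Pi$ project onto the sum of the ranges of $Q$ and $RP$. The result follows from
$$\Pi^\perp C_\theta=\Pi^\perp Q^\perp C_\theta Q^\perp+\Pi^\perp RP^\perp\phi_\theta(A)Z.\qquad∎$$

*Proof of Theorem 1.* (i) Apply Theorem 3, with $\eta/2$, to the pair $(A,R)$ constructed in §2, and add $\mathcal S_0$ to the range. Here $\delta=\eta/(8\rho)$. For $t\le e^b$, (2.2) gives
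$$\|\Pi^\perp\hat C\|\le(1+\eta/2)(1+\eta/8)\,\sigma_{r+1}(\hat C)\le(1+\eta)\,\sigma_{r+1}(\hat C).$$
For $t>e^b\ge\chi\log(\rho/\epsilon)$, it gives $\|\Pi^\perp\hat C\|\le1\le\epsilon\|\hat C\|$.

(ii) Use Proposition 1 with $\delta=\eta/(4\rho)$ in the same way. For $\mathcal S_0$ alone, (2.2) gives $\|\Pi^\perp\hat C\|\le1\le\rho\,\sigma_{r+1}(\hat C)$.

(iii) Let $W$ have $n'$ rows, so that $\|W\|^2\le n'$. Take
$$R=W\star^{-1/2}/\sqrt{n'},\qquad A=S/\mu_n,\qquad t=\alpha\mu_n/\kappa^2.$$
Then $C_\theta$ is a positive multiple of $WC^{\alpha,\kappa}W^\top$. The kernel of $S$ is spanned by $\star^{1/2}\mathbf1$, so $C_\theta\succeq\mathbf1\mathbf1^\top/(n'\,\mathbf1^\top\!\star\mathbf1)$. Hence $\|C_\theta\|\ge1/(n\rho)$.

For $t\ge e^b=\delta^{-2}\mu_n/\mu_2$, every positive eigenvalue $\lambda$ of $A$ satisfies $\phi_\theta(\lambda)\le(1+2t\lambda)^{-1/2}\le\delta$. So $C_\theta$ is then within $\delta$ of $C_{(\alpha,e^b)}$. Theorem 3 with $\eta/2$ therefore gives, for all $t$,
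$$\|\Pi^\perp C_\theta\|\le(1+\eta/2)\,\sigma_{r+1}(C_\theta)+4\delta.$$
If $\sigma_{r+1}(C_\theta)\ge8\delta/\eta$, this is at most $(1+\eta)\sigma_{r+1}(C_\theta)$. Otherwise it is at most $16\delta/\eta=\epsilon/(n\rho)\le\epsilon\|C_\theta\|$. ∎

### 4.4 Algorithm and Runtime

If a constant factor in the error is acceptable, a convex program finds a suitable subspace. We use the notation of Theorem 3 with $\eta=1$.

In the coordinates $(\beta,\log t)$, cover $[\delta,2]\times[-a,b]$ by $O(\ell a^4)$ squares of side $1/(20a^2)$ contained in it. Place a uniform grid with $\lceil c_0a^2\rceil$ points per side on each square, where $c_0$ is a sufficiently large absolute constant. Let $\Theta$ be the resulting set of $\ell^{O(1)}$ parameters.

> **Algorithm `CommonBasis`**
>
> 1. For each $\theta\in\Theta$, compute $\tau(\theta)$ and a matrix $U_\theta$ of leading $r$ orthonormal eigenvectors of $C_\theta$.
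> 2. Compute an orthonormal basis $V$ for the span of all the $U_\theta$. Put $Y_\theta=V^\top C_\theta U_\theta$.
> 3. Minimize $\operatorname{tr}H$ subject to $0\preceq H\preceq I$ and $Y_\theta^\top(I-H)Y_\theta\preceq4\tau(\theta)^2I$ for all $\theta\in\Theta$.
> 4. Return the vectors $Vw$, where $w$ runs over orthonormal eigenvectors of $H$ with eigenvalue at least $1/2$.

**Proposition 2.** *The projection onto the output has rank $O(rK(a,b,1))$. It satisfies $\|\Pi^\perp C_\theta\|=O(\tau(\theta))$ for all $\alpha\ge1/2$ and $t\le e^b$. For $n\times n$ covariances, the algorithm uses $\ell^{O(1)}$ computations of $r+1$ leading eigenpairs, one semidefinite program and one eigendecomposition of size $r\ell^{O(1)}$, and $nr^2\ell^{O(1)}$ further operations.*

*Proof.* The operation count follows from the four steps. If $\Pi_1$ is the projection of Theorem 3, then $H=V^\top\Pi_1V$ is feasible. The output thus has rank at most $2\operatorname{rank}\Pi_1$. For the optimal $H$ we have $I-V^\top\Pi V\preceq2(I-H)$. Hence $\|\Pi^\perp C_\theta\|\le(\sqrt8+1)\tau(\theta)$ on $\Theta$.

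By Lemma 3.1(ii), $\phi_\theta(\lambda)+\delta$ varies by a factor of at most $2$ on each square, and hence so does $\tau$. Fix $\lambda$ and a square with center $(\beta_0,\log t_0)$. If $u\ge a$ at the center, then $\phi\le3\delta$ on the square. Otherwise write
$$u=\int_0^{t_0\lambda}\frac{\zeta\,dy}{1+\beta\zeta y},\qquad \zeta=t/t_0,$$
and note that $y/(1+\beta_0y)\le a$ on the range of integration. For complex parameters with $|\beta-\beta_0|,|\log\zeta|\le1/(10a)$, it follows that $|1+\beta\zeta y|\ge(1+\beta_0y)/2$. So $u$ is holomorphic there and $|u|\le3a$. A Taylor polynomial of degree $O(a)$ then approximates $\phi$ to within $\delta$ on the square.

Thus, on each square, $C_\theta$ is within $3\delta$ of a matrix polynomial of degree $O(a)$. Markov's inequality states that $\|f'\|_\infty\le d^2\|f\|_\infty$ for polynomials of degree $d$ on $[-1,1]$. It shows that a scalar polynomial of degree $O(a)$ is bounded on the square by twice its maximum modulus on the grid. Testing against pairs of unit vectors gives
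$$\sup_{\text{square}}\|\Pi^\perp C_\theta\|\le2\max_{\text{grid}}\|\Pi^\perp C_\theta\|+9\delta.$$
Finally, replacing $\beta$ and $t$ by $\max\{\beta,\delta\}$ and $\max\{t,\delta\}$ changes $C_\theta$ by at most $2\delta$. This covers the remaining parameters. ∎

Through the reductions above, the algorithm realizes Theorem 1(i) and (iii), with the right side of (1.3) multiplied by an absolute constant. For (i) it also needs the lowest $r+1$ eigenpairs and the largest eigenvalue of $S$.

## 5 Extremal Example and Results

We now prove Theorem 2. A dense cluster of vertices contributes only one large eigenvalue to the covariance. That eigenvalue is so large, however, that its eigenvector must be captured to high precision, and this eigenvector has a tail that depends on $\kappa$.

### 5.1 The Mesh

Rescaling the circle only rescales $\kappa$ and the covariances, so we may choose its length. Use $r$ identical periods. Each consists of a *cluster* of $N$ edges of length $N^{-2}$, with vertices numbered $0,\dots,N$, followed by $N^2$ edges of length $1$. Like every one-dimensional mesh, this one is well-centered.

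In this section $\star$ is not rescaled. Its entry at a vertex is half the total length of the two adjacent edges, so $\rho=N^2$. With $L=\star\Delta$,
$$y^\top Ly=\sum_{\text{edges }vv'}\frac{(y_v-y_{v'})^2}{|vv'|},\qquad C^{1,\kappa}=(\kappa^2\star+L)^{-1}.$$
The normalized edge lengths have mean $1$ and maximum at most $1+1/N$. Their variance is therefore at most $1/N$.

Suppose $y$ vanishes at vertex $0$ of each cluster, which imposes $r$ linear conditions. Let $\mathcal E$ be the contribution of one period to $y^\top Ly$. A period has length at most $2N^2$, so Cauchy–Schwarz gives $y_v^2\le2N^2\mathcal E$ there. Hence $\mu_{r+1}\ge1/(4N^4)$. Since $\mu_1=0$ and $\mu_n\le4N^4$, we get $\chi\le16\rho^4$.

On the cluster, the same argument gives $y_v^2\le\mathcal E/N$, so the squares there sum to at most $\mathcal E$. Off the clusters the entries of $\star$ equal $1$. For $\kappa\le1$ it follows that $y^\top(\kappa^2\star+L)y\ge\kappa^2\|y\|^2$, and so $\sigma_{r+1}(C^{1,\kappa})\le\kappa^{-2}$. Also $\|C^{1,\kappa}\|\le\rho\kappa^{-2}$. A projection as in Theorem 2 therefore satisfies
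$$\|\Pi^\perp C^{1,\kappa}\|\le N^{1/4}\kappa^{-2}\qquad(0<\kappa\le1). \tag{5.1}$$

### 5.2 Vectors the Subspace Must Nearly Contain

For $x\in[N^{-1/20}/3,\,1/3]$, put
$$w=\frac{1-x}{1+x},\qquad \kappa^2=w+w^{-1}-2=\frac{4x^2}{1-x^2},\qquad \varphi=1-w+\frac{\kappa^2}2.$$
Then $\frac49N^{-1/10}\le\kappa^2\le\frac12$ and $0<\varphi<1$. Choose one cluster and define a vector $y$ as follows.

- At vertex $i$ of the cluster, its value is $1+\varphi\,i(N-i)/(N^2(N+1))$.
- At the vertices $j$ unit edges from the cluster on either side, for $1\le j\le N$, its value is $w^j$.
- Elsewhere it is zero.

Direct substitution shows that $(\kappa^2\star+L)y$ equals $2\varphi/(N+1)+O(N^{-2})$ at every cluster vertex, including the two endpoints. It vanishes at the distances $1\le j<N$. Its four remaining nonzero entries have modulus at most $w^N\le e^{-2xN}$. So its norm is $O(N^{-1/2})$, and (5.1) gives
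$$\|\Pi^\perp y\|=O(N^{1/4+1/10-1/2})=O(N^{-3/20}). \tag{5.2}$$

### 5.3 Counting Dimensions

Put $d=50/\log N$ and $p=\lfloor(\log N)^2/1000\rfloor$. The numbers $x_l=e^{-ld}/3$, for $1\le l\le p$, lie in the permitted range. Let $w_l$ be the corresponding values of $w$.

The Blaschke product
$$\mathsf B_l(\zeta)=\prod_{l'\ne l}\frac{\zeta-w_{l'}}{1-w_{l'}\zeta}$$
has modulus $1$ on the unit circle, so its Taylor coefficients form a unit vector in $\ell^2$. Moreover,
$$|\mathsf B_l(w_l)|=\prod_{l'\ne l}\tanh\frac{|l-l'|d}2\ge\exp\Big(\frac2d\int_0^\infty\log\tanh\frac v2\,dv\Big)=e^{-\pi^2/(2d)}\ge N^{-1/10}.$$
The inner product of that unit vector with the sequence $(\sum_{l'}c_{l'}w_{l'}^j)_{j\ge0}$ is $c_l\mathsf B_l(w_l)$. The sequence therefore has norm at least
$$N^{-1/10}\max_l|c_l|\ge N^{-1/10}\|c\|/\sqrt p.$$
Its part with $j>N$ has norm $O(N^{-1})\|c\|$.

Let $Y$ have as columns the $rp$ vectors $y$ obtained from all clusters and all $x_l$. Vectors from different clusters have disjoint supports, and each contains the entries $w_l^j$ for $0\le j\le N$. So for large $N$,
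$$\sigma_{rp}(Y)\ge\frac{N^{-1/10}}{2\sqrt p}.$$
If $\operatorname{rank}\Pi\le rp/2$, the Eckart–Young theorem gives $\|\Pi^\perp Y\|_F^2\ge\frac{rp}2\sigma_{rp}(Y)^2$. Some column then has residual at least $N^{-1/10}/(3\sqrt p)$, which contradicts (5.2) for large $N$. Hence $\operatorname{rank}\Pi>rp/2\ge c\,r\log^2\rho$. ∎

## 6 Conclusion and Future Work

On polynomially graded meshes, compressing a Whittle–Matérn covariance without knowing its parameters multiplies the worst-case rank by a factor of order exactly $\log^2n$. The lower bound uses one smoothness and permits a large error factor. So varying the smoothness as well, and demanding the factor $1+\eta$, do not change the order.

The lower bound is one-dimensional and matches the upper bound when $\chi$ is at most a power of $\rho$. We do not know whether, on shape-regular meshes of a fixed manifold, $\log\chi$ can always be replaced by $\log\rho$. It also remains to find an algorithm with the cost of Proposition 2 and the error factor $1+\eta$.

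## 7 Credits

The universal projection problem for DEC fields comes from [1]. Lemma 3.2 is the classical maximal-determinant argument. Dyadic piecewise polynomial approximation is standard in fast kernel methods. The subdivision in Lemma 4.2 follows the adaptive method of Birman and Solomyak [12], and its count was suggested by Dudley's approximation of convex bodies [13]. The greedy step in Proposition 1 is in the manner of Karnin and Liberty [14]. Semidefinite relaxations for a subspace shared by several covariances appear in [15]. The estimate in §5.3 is a standard Blaschke-product bound, related to the singular value estimates for Cauchy matrices in [16].
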